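# ADAPTIVE PÓLYA TREES BEYOND LIPSCHITZ SMOOTHNESS: MINIMAX RATES AND THE NUMBER OF HIDDEN STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma proved that the adaptive Pólya tree is conjugate, and weakly consistent at bounded densities. We determine how fast a member of this conjugate family can learn a density on the $d$-dimensional unit cube, when cuts are at midpoints and the number of hidden states may grow with the level. For each $\gamma\ge1$ we construct a prior that attains the minimax Hellinger rate, adaptively and with no logarithmic factor, for log-densities of every Hölder smoothness $\beta\le\gamma$. Up to a polynomial factor in $k$, it has at most $2^{\kappa(\gamma)k}$ states at level $k$, where $\kappa(\gamma)=d^{-1}\sum_{j\in\mathbb N^d\setminus\{0\}}(\gamma-|j|)_+$. This exponent is sharp. No adaptive Pólya tree with that growth and with parameters independent of the sample size can exceed the rate exponent $\gamma/(2\gamma+d)$ in root Kullback–Leibler divergence, even over polynomial log-densities. Under a mild regularity condition on the prior, the same holds in Hellinger distance. With more states, the construction is minimax adaptive for bounded log-densities in anisotropic Besov classes, up to any prescribed order. A truncated version has the same rates and an exact posterior recursion of polynomial size.

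*Keywords and phrases:* Pólya tree, hidden Markov tree, conjugacy, posterior contraction, adaptive inference, lower bound.

## 1. Introduction.

The Pólya tree [13, 17] is one of the few priors on densities whose posterior is available in closed form. It halves the sample space recursively and divides the mass of each set by a Beta variable. Wong and Ma [26] added random stopping and a random choice of cuts. The adaptive Pólya tree (APT) of Ma [19] also attaches a hidden state to each set. The states form a Markov process on the tree, as in the wavelet models of [10], and determine the Beta parameters.

Theorem 4 of [19] shows that the posterior is again an APT, with parameters given by a recursion. Theorem 6 of [19] shows that it is weakly consistent at bounded densities. These results leave open how accurate such a posterior can be. A simple example shows the difficulty.

**Example 1.** Let $f(x)\propto e^{\theta x}$ on $[0,1)$. The left half of an interval of length $h$ has conditional probability about $1/2-\theta h/8$. The interval holds about $nh$ observations, which cannot distinguish this number from $1/2$ when $h\ll n^{-1/3}$. The whole sample determines $\theta$ accurately, but this knowledge reaches a small interval only through its hidden state. Theorem 4 below confirms that boundedly many states are too few: for almost every $\theta$, no fixed APT of this kind has a rate exponent above $1/3$ in root Kullback–Leibler divergence.

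The example suggests using the states to carry the local shape of the density as well as the amount of shrinkage. We therefore allow $T_k$ states at level $k$, which does not affect conjugacy. As $T_k$ governs the cost of the recursion, we ask how large it has to be. For $\gamma\ge1$ put
$$
\kappa(\gamma)=\frac1d\sum_{j\in\mathbb N^d\setminus\{0\}}(\gamma-|j|)_+,\qquad |j|=j_1+\dots+j_d, \tag{1.1}
$$
where $\mathbb N=\{0,1,\dots\}$. This function increases strictly and continuously from $\kappa(1)=0$ to infinity.

Our main result (Theorem 5) concerns APTs on the unit cube with midpoint cuts that do not depend on $n$, are regular in the sense of Definition 1, and have $T_k\le2^{\kappa(\gamma)k+o(k)}$. Among these, the best Hellinger rate exponent over a ball of $\beta$-Hölder log-densities is exactly
$$
\frac{\beta\wedge\gamma}{2(\beta\wedge\gamma)+d}.
$$
One prior attains it for all $\beta$, without logarithmic loss. The same prior is almost surely Hellinger consistent at every density with $\int f\log f<\infty$. It departs from the default specification of [19], since its splits are not centered and some of its states postpone stopping. Theorem 6 shows that both departures are needed to pass the Lipschitz exponent $1/(d+2)$.

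Section 2 gives the construction, the rates and the lower bounds. Section 3 works out two examples, and Section 4 discusses limitations.

We end the introduction with earlier work. Supremum norm rates for Pólya trees and their spike-and-slab and optional versions are proved in [7, 8, 9], for univariate densities of smoothness at most one. Liu and Ma [18] obtain near-minimax rates for optional Pólya trees over anisotropic Besov classes, using piecewise constant approximation. Awaya and Ma [2] study the posterior of the tree and states in hidden Markov Pólya trees. The closest result for higher smoothness is that of Randrianarisoa [22]. He attains $(\log n/n)^{\beta/(2\beta+1)}$ for all $\beta$ in one dimension by averaging shifted trees, which leaves the conjugate family. Among other priors, Dirichlet mixtures adapt to anisotropic smoothness up to logarithms [24], and block priors adapt without them [14]. Akakpo [1] obtains anisotropic minimax rates by penalized selection of dyadic piecewise polynomials. What is new here is that minimax rates of any prescribed order are attained within the conjugate APT family, together with the exact growth of the state space that Hölder smoothness requires.

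Several of our tools are borrowed. Coding each local polynomial relative to an adjacent one goes back to Kolmogorov and Tikhomirov [16], and refining a partition by local error to Birman and Solomjak [5]. Summable square roots of prior weights are used by Walker [25]. Lemma 4 is an in-probability relative of the chain rule for predictive risk [3]. Lemma 5 is in the spirit of Rissanen's almost-everywhere coding bound [23], and Theorem 6 ends with the small prior mass argument of [6].

## 2. Method.

### 2.1. Partitions, states and conjugacy.

Let $\Omega=[0,1)^d$, with Lebesgue measure $\mu$. Let $\mathcal A^k$ be the collection of *boxes* of level $k$, that is, products of dyadic intervals with volume $2^{-k}$. Each point lies in at most $(k+1)^d$ of them, so $|\mathcal A^k|\le(k+1)^d2^k$.

An APT has $T_k<\infty$ non-stopping states at level $k$, and a stopping state $\infty$. The state of $\Omega$ is drawn from an initial distribution. A box $A$ whose parent is in state $s$ receives state $t$ with probability $\rho_{s,t}(A)$. If $t=\infty$, the mass of $A$ is spread uniformly. Otherwise $A$ is halved along coordinate $i$ with probability $\lambda_i(A,t)$, into a lower half $A^i_1$ and an upper half $A^i_2$. The lower half receives the fraction
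$$
Y(A)\sim\mathrm{Beta}\big(\alpha^i_1(A,t),\alpha^i_2(A,t)\big)
$$
of the mass. As in [20], we allow infinite precision, meaning that $Y(A)$ is a constant in $(0,1)$.

Let $Q^{(k)}$ be the piecewise uniform measure obtained after $k$ levels. We consider only parameters for which $Q^{(k)}$ almost surely converges in total variation to a measure $Q$ whose density $q$ is positive almost everywhere. This holds under the condition of [19, Theorem 1], and whenever the tree is almost surely finite. We write $\Pi$ for the law of the process. **Except in Corollary 1, $\Pi$ does not depend on the sample size.**

Suppose $n(A)$ observations fall in $A$. Let $Z(A,t)$ be their marginal likelihood under $Q(\cdot\mid A)$, given that $A$ arises in state $t$. Then $Z(A,\infty)=\mu(A)^{-n(A)}$, and for $t\neq\infty$,
$$
\begin{aligned}
Z(A,t)&=\sum_i\lambda_i(A,t)\,E\big[Y(A)^{n(A_1^i)}(1-Y(A))^{n(A_2^i)}\mid t,i\big]\,\Phi(A^i_1,t)\,\Phi(A^i_2,t),\\
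\Phi(A,s)&=\sum_t\rho_{s,t}(A)Z(A,t).
\end{aligned}\tag{2.1}
$$
By [19, Theorem 4], the posterior is the APT whose selection and transition probabilities are proportional to the terms of these sums, and whose pseudo-counts are increased by $n(A_1^i)$ and $n(A_2^i)$. The proof is Bayes' rule on each box. It applies unchanged to level-dependent state sets and to constant splits, which are not updated.

**Definition 1 (Growth and regularity).** The *growth exponent* of an APT is $\limsup_kk^{-1}\log_2(T_k+1)$. Let $L(x)$ be the level of the stopped box containing $x$, with $L(x)=\infty$ if there is none. The APT is *regular* if there are constants $a>0$ and $C_p$ such that the following hold whenever a box $A\in\mathcal A^k$ can arise in a non-stopping state $t$.

- (R1) The pseudo-counts are at least $a$, and the mean fraction given to each half is at least $e^{-(k+1)/a}$.
- (R2) $E[L(x)^p\mid A\text{ arises in state }t]\le C_p(k+1)^p$ for all $x\in A$ and $p\ge1$.

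An APT is regular if its stopping probabilities, pseudo-counts and mean fractions are bounded away from zero. This covers the specification in the numerical examples of [19].

From now on $X_1,X_2,\dots$ are i.i.d. from a distribution $F$ with density $f$. The posterior given $X_1,\dots,X_n$ is $\Pi_n$, and
$$
H(f,q)=\|\sqrt f-\sqrt q\|_2,\qquad K(f,q)=\int f\log\frac fq,\qquad D_n=\int\prod_{i=1}^n\frac qf(X_i)\,d\Pi(q).
$$
The posterior *contracts at rate $\epsilon_n$* over a class if $\sup_fE\,\Pi_n(H(f,q)>C\epsilon_n)\to0$ for some constant $C$.

### 2.2. Local-polynomial adaptive Pólya trees.

Fix an integer $\sigma\ge1$, a finite and possibly empty set $J\subset\mathbb N^d\setminus\{0\}$, and numbers $b_j\ge0$ for $j\in J$. We require $J\cup\{0\}$ to be closed under decreasing coordinates. Then the span $V$ of the monomials $x^j$, $j\in J\cup\{0\}$, is invariant under translation and coordinatewise scaling.

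Let $\xi_A$ be the increasing coordinatewise affine map of $A$ onto $\Omega$. For $v\in\mathbb R^J$ define, on $A$,
$$
\psi_{A,v}=\sum_{j\in J}v_j\xi_A^j,\qquad g_{A,v}=e^{\psi_{A,v}}\Big/\int_Ae^{\psi_{A,v}} .
$$
If $A'$ is a half of $A$, then $\psi_{A,v}=\psi_{A',Rv}+\text{const}$ on $A'$. Here $R$ is one of $2d$ fixed linear maps, determined by the coordinate of the cut and the choice of half. The precisions and polynomials available at level $k$ form the set
$$
\mathcal V_k=\big\{(\ell,v):\ \ell\in\{0,\dots,\sigma k\},\ v\in2^{-\ell}\mathbb Z^J,\ |v_j|\le\min(k,2^{b_jk-\ell})\text{ for all }j\big\}.
$$
There are two kinds of non-stopping states.

**I. Active states.** An active state at level $k$ is a triple $(i,\ell,v)$ with $1\le i\le d$ and $(\ell,v)\in\mathcal V_k$. A box $A$ in this state is cut along coordinate $i$, and
$$
Y(A)\sim\mathrm{Beta}\big(1+4^\ell y^*,\,1+4^\ell(1-y^*)\big),\qquad y^*=\int_{A_1^i}g_{A,v}. \tag{2.2}
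$$
For every $(\ell',v')\in\mathcal V_{k+1}$, a child enters each of the $d$ active states $(i',\ell',v')$, and the frozen state $[k+1,\ell',v']$, with probability
$$
c_0\,4^{-|\ell'-\ell|}\prod_{j\in J}\big(1+2^{\ell'}|v'_j-(Rv)_j|\big)^{-4},\qquad c_0=\big(15(d+1)4^{|J|}\big)^{-2}. \tag{2.3}
$$
It stops with the remaining probability. Since $\sum_{z\in\mathbb Z}2^{-|z|}=3$ and $\sum_{z\in\mathbb Z}(1+|z-x|)^{-2}\le4$, every active state $s$ satisfies
$$
\sum_{t\ne\infty}\rho_{s,t}(A')^{1/2}\le\tfrac15,\qquad\text{and hence}\qquad\sum_{t\ne\infty}\rho_{s,t}(A')\le\tfrac1{25}. \tag{2.4}
$$

**II. Frozen states.** If $A\in\mathcal A^k$ enters the state $[k,\ell,v]$, its descendants keep this state until level $(1+d\sigma)k$, where they stop. A frozen box of level $l$ is cut along coordinate $1+(l\bmod d)$. Its split is the constant conditional probability given by $g_{A,v}$. This is a legitimate function of the box and its state, because $A$ is recovered by undoing the cuts back to level $k$. As a result $Q(\cdot\mid A)$ has the density $\bar g_{A,v}$ obtained by averaging $g_{A,v}$ over a grid with $2^{\sigma k}$ cells on each side of $A$.

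**Definition 2 (Local-polynomial APT).** The process started in the state $(i,0,0)$, with $i$ uniform, is the *local-polynomial APT* with parameters $(J,b,\sigma)$.

**Theorem 1 (Basic properties).** *A local-polynomial APT generates a finite tree almost surely, is regular, and has $T_k\le C(k+1)^22^{k\sum_jb_j}$.*

**Proof.** By (2.4), an active box has on average at most $2/25$ active children. Frozen subtrees are finite, so the tree is finite.

If $(\ell,v)\in\mathcal V_k$, the oscillation of $\psi_{A,v}$ is at most $|J|k$. Thus every mean fraction at level $k$ is at least $e^{-|J|k}/2$. All pseudo-counts are at least one, so (R1) holds. Below a box of level $k$, the next $l$ boxes containing $x$ are all active with probability at most $25^{-l}$. Otherwise $L(x)\le(1+d\sigma)(k+l)$. This gives (R2).

Finally, $|\mathcal V_k|\le(\sigma k+1)3^{|J|}2^{k\sum_jb_j}$ and $T_k\le d|\mathcal V_k|+\sum_{l\le k}|\mathcal V_l|$. ∎

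We use two choices of the parameters.

- For $\gamma\ge1$, the prior $\Pi^\gamma$ has $J=\{j:1\le|j|<\gamma\}$, $b_j=(\gamma-|j|)/d$ and $\sigma=\lceil\gamma/d\rceil$. Its growth exponent is at most $\kappa(\gamma)$.
- For an integer $m\ge1$, the prior $\widetilde\Pi^m$ has $J=\{0,\dots,m-1\}^d\setminus\{0\}$ and $b_j=\sigma=m$.

### 2.3. Posterior consistency and adaptation.

In this subsection $\Pi$ is a local-polynomial APT. The first lemma reduces contraction to a lower bound on $D_n$.

**Lemma 1.** *There is a constant $C_1$ such that for every density $f$, every $n$ and every $N\ge1$,*
$$
E\Big[\Pi_n\big(H(f,q)>C_1\sqrt{N/n}\big)\,\mathbf 1\{D_n\ge e^{-N}\}\Big]\le C_1e^{-N}.
$$

**Proof.** A *skeleton* $\omega$ records the active boxes, their non-active children (the *leaves*), and the states of all these boxes. Consider skeletons that start from a given active box and state and have at most $l$ active generations. Let $u_l$ be the supremum, over starting boxes and states, of the sum of the square roots of their probabilities. By (2.4), $u_0=0$ and $u_{l+1}\le(1+\frac15+\frac15u_l)^2$. Hence $u_l\le4$ for all $l$, and
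$$
\sum_\omega\Pi(\omega)^{1/2}\le4\sqrt d .
$$

Let $\mathcal Q$ be the set of densities generated by skeletons with $\Pi(\omega)\ge e^{-4N}$. There are at most $e^{4N}$ such skeletons, and $\Pi(\mathcal Q^c)\le4\sqrt d\,e^{-2N}$. A skeleton with $I$ leaves has $I-2$ active boxes besides $\Omega$, so its probability is at most $25^{-(I-2)}$. The skeletons defining $\mathcal Q$ therefore have $I\le4N$.

Given $\omega$, the conditional density on each leaf is fixed. Thus $H$ is the Euclidean distance between the vectors of square roots of the leaf masses. A subset of $\mathbb R^I$ of diameter at most $4u$ contains at most $17^I$ points that are $u/2$ apart. Consequently, for every $u>0$, the $u/2$-packing number of $\{q\in\mathcal Q:H(f,q)\le2u\}$ is at most $e^{4N}17^{4N}\le e^{16N}$.

Under such a bound, [15, Theorem 7.1] provides for each $\epsilon>0$ a test of $f$ against $\{q\in\mathcal Q:H(f,q)>\epsilon\}$. Its errors of the first and second kind are at most
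$$
e^{16N}e^{-cn\epsilon^2}/(1-e^{-cn\epsilon^2})\quad\text{and}\quad e^{-cn\epsilon^2},
$$
where $c>0$ is universal. Take $cn\epsilon^2=17N$. Bound the posterior probability by one when the test rejects, and use Bayes' formula and Fubini's theorem when it accepts. This gives
$$
E\big[\Pi_n(H(f,q)>\epsilon)\mathbf 1\{D_n\ge e^{-N}\}\big]\le2e^{-N}+e^N\big(4\sqrt d\,e^{-2N}+e^{-17N}\big).\qquad∎
$$

**Theorem 2 (Strong consistency).** *For a local-polynomial APT, if $\int f\log f<\infty$, then $\Pi_n(H(f,q)>\epsilon)\to0$ almost surely for every $\epsilon>0$.*

**Proof.** Let $f_k$ be the average of $f$ on the dyadic cubes of side $2^{-k}$. Then $f_k\to f$ almost everywhere, and Fatou's lemma gives $0\le K(f,f_k)=\int f\log f-\int f_k\log f_k\to0$. With positive probability the process is active down to these cubes and stops on them. In that case $K(f,q)=K(f,f_k)+K(f_k,q)$, and the splits have positive densities on $(0,1)$. Thus $\Pi(K(f,q)<u)>0$ for all $u>0$.

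By Jensen's inequality and the strong law of large numbers, for each $u>0$ we have $D_n\ge e^{-un}$ eventually, almost surely. Apply Lemma 1 with $N=un$ and $C_1\sqrt u=\epsilon$, and then the Borel–Cantelli lemma. ∎

Rates require a sharper estimate of prior mass. A *cutting scheme* $\mathcal D=\bigcup_k\mathcal D_k$ is an infinite tree of boxes, rooted at $\Omega$, in which every box is halved along one coordinate. Let $\varphi=\log f$, and let $\varphi_A$ be its $L^2(A)$ projection on $V$. Define $w(A)\in\mathbb R^J$ and $e(A)$ by
$$
\varphi_A=\psi_{A,w(A)}+\text{const},\qquad e(A)=\|\varphi-\varphi_A\|_{L^2(A)}.
$$

**Lemma 2.** *Let $0<\tau\le\sigma$, $B\ge1$, $n\ge2$ and $N=n^{1/(2\tau+1)}$. Suppose that $|\varphi|\le B$ and that some cutting scheme satisfies*

*(a) $|w_j(A)|\le B2^{(b_j-\tau)k}$ for all $k$, $A\in\mathcal D_k$ and $j\in J$;*

*(b) $\sum_{A\in\mathcal D}\log(1+ne(A)^2)\le BN$.*

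*Then $P(D_n<e^{-CN})\le C/N$, where $C$ depends only on $B$, $\tau$ and the prior.*

**Proof.** Constants in $\lesssim$ and $\asymp$ have the same dependence as $C$. Throughout, $k$ denotes the level of $A$. Put $\eta_k=(2^k/n)^{1/2}$ and $z(A)=1+\sqrt n\,e(A)$.

*The tree.* Let $\mathcal I$ consist of the boxes of $\mathcal D$ with $2^k<N$ or $ne(A)^2>1$. Since $e(A)$ cannot increase on passing to a child, $\mathcal I$ is a tree. Let $\mathcal L$ be the set of children of its boxes that are not in $\mathcal I$. By (b),
$$
|\mathcal I|+|\mathcal L|+\sum_{A\in\mathcal I}\log z(A)\lesssim N. \tag{2.5}
$$
We have $e(A)^2\le B^22^{-k}$, so $2^k\lesssim n$ on $\mathcal I\cup\mathcal L$. Also $|w(A)|\lesssim1$, by equivalence of norms on $V$.

*The states.* For $A\in\mathcal I\cup\mathcal L$ put
$$
\zeta(A)=\eta_kz(A)+B2^{-\tau k}=\eta_k+2^{k/2}e(A)+B2^{-\tau k}\lesssim1 .
$$
Let $\delta(A)=2^{-\ell(A)}$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\min(1,\zeta(A))$. Then $\delta(A)\asymp\zeta(A)$ and $\ell(A)\le\sigma k$.

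Choose a constant $k_0$ with $B2^{-\tau k_0}\le1$ and $|w_j(A)|\le k_0$ for all $j$ and $A$. Set $v(A)=0$ if $k<k_0$. If $k\geq k_0$, obtain $v(A)$ by rounding the coordinates of $w(A)$ toward zero to multiples of $\delta(A)$. In the latter case $\delta(A)\ge B2^{-\tau k}$, so (a) gives $|v_j(A)|\le2^{b_jk}\delta(A)$. In both cases
$$
(\ell(A),v(A))\in\mathcal V_k,\qquad|v(A)-w(A)|\lesssim\delta(A).
$$
Let $\omega$ be the skeleton with these labels that is active on $\mathcal I$, follows the cuts of $\mathcal D$, and is frozen on $\mathcal L$.

Let $A'$ be a child of $A\in\mathcal I$. On $A'$, the polynomial $\varphi_{A'}-\varphi_A$ is the projection of $\varphi-\varphi_A$. Hence $|w(A')-Rw(A)|\lesssim2^{k/2}e(A)$, and so $|v(A')-Rv(A)|\lesssim\delta(A)$. Since $1\le z(A')\le z(A)$, the ratio $\delta(A)/\delta(A')$ and its reciprocal are both $\lesssim z(A)$. The probability (2.3) of the required transition is therefore at least $(2z(A))^{-C}$. By (2.5), $\Pi(\omega)\ge e^{-CN}$.

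*The splits.* Put $u_A=\varphi-\varphi_A+\psi_{A,w(A)-v(A)}$. This function is bounded by a constant, and its root mean square on $A$ is $\lesssim\delta(A)$. The same two bounds follow for
$$
\log\frac{f(\cdot\mid A)}{g_{A,v(A)}}=u_A-\log\int_Ag_{A,v(A)}e^{u_A}. \tag{2.6}
$$
For $A\in\mathcal I$, let $y(A)$ be the conditional probability of its lower half under $F$. It is bounded away from $0$ and $1$, and (2.6) gives $|y(A)-y^*|\lesssim\delta(A)$.

The density of (2.2) is proportional to $\exp\{-\delta(A)^{-2}\mathrm{kl}(y^*,y)\}$, where the Bernoulli divergence satisfies
$$
2(y-y^*)^2\le\mathrm{kl}(y^*,y)\le\frac{(y-y^*)^2}{y(1-y)}.
$$
For a small constant $c$, this density is therefore $\gtrsim1/\delta(A)$ on the interval $|y-y(A)|\le c\eta_k$. The interval has probability $\gtrsim\eta_k/\delta(A)$. Now
$$
\delta(A)/\eta_k\lesssim z(A)+(N2^{-k})^{\tau+1/2},\qquad\sum_k2^k\log_+(N2^{-k})\lesssim N.
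$$
Together with (2.5), this shows that the event
$$
\mathcal G=\{\text{the skeleton is }\omega,\text{ and }|Y(A)-y(A)|\le c\eta_k\text{ for all }A\in\mathcal I\}
$$
has prior probability at least $e^{-CN}$.

*The approximation.* Suppose $\mathcal G$ occurs, and let $A\in\mathcal L$. Summing over the ancestors of $A$ gives $|\log(F(A)/Q(A))|\lesssim\sum_{l<k}\eta_l\lesssim\eta_k$. Since $2^k\ge N$ and $z(A)\le2$, we have $2^{-\tau k}\le\eta_k$ and $\delta(A)\lesssim\eta_k$. Since $|v(A)|\lesssim1$, we also have $|\log(g_{A,v(A)}/\bar g_{A,v(A)})|\lesssim2^{-\sigma k}\le\eta_k$.

With (2.6), these bounds show that $|\log(f/q)|\lesssim1$ and
$$
\int f\log^2\frac fq\lesssim\sum_{A\in\mathcal L}2^{-k}\eta_k^2=\frac{|\mathcal L|}n\lesssim\frac Nn .
$$
Because $K(f,q)=\int f(e^{-u}-1+u)$ with $u=\log(f/q)$ bounded, also $K(f,q)\lesssim N/n$.

By Jensen's inequality, $\log D_n\ge\log\Pi(\mathcal G)-\sum_{i\le n}\int\log(f/q)(X_i)\,d\Pi(q\mid\mathcal G)$. The last sum has mean and variance $\lesssim N$. Chebyshev's inequality completes the proof. ∎

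We now define the smoothness classes. Let $\mathcal H(\beta,B)$ consist of the densities for which the derivatives of $\varphi$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

For $\boldsymbol\beta\in(0,m)^d$ and $1\le p\le\infty$, let $\mathcal B(\boldsymbol\beta,p,B)$ consist of the densities with
$$
|\varphi|\le B,\qquad\|\Delta^m_{t,i}\varphi\|_p\le Bt^{\beta_i}\quad(t>0,\ 1\le i\le d).
$$
Here $\Delta^m_{t,i}$ is the $m$th difference with step $t$ in coordinate $i$, and the norm is taken where the difference is defined. These are bounded log-densities in a ball of the anisotropic Besov space $B^{\boldsymbol\beta}_{p,\infty}$.

**Theorem 3 (Minimax adaptation).** *Let $B>0$.*

*(i) Under $\Pi^\gamma$, the posterior contracts at rate $n^{-\beta/(2\beta+d)}$ over $\mathcal H(\beta,B)$ for every $0<\beta\le\gamma$.*

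*(ii) Under $\widetilde\Pi^m$, it contracts at rate $n^{-\tau/(2\tau+1)}$ over $\mathcal B(\boldsymbol\beta,p,B)$, where $1/\tau=\sum_i1/\beta_i$. This holds for all $\boldsymbol\beta\in(0,m)^d$ and $1\le p\le\infty$ with $\tau>1/p-1/2$.*

Remark: These are the minimax rates. The classical lower bounds, obtained by adding small smooth bumps to the uniform density, apply to both classes; see [4].

**Proof.** By Lemma 1 it suffices to verify (a) and (b) of Lemma 2, with a larger $B$ if necessary. We first show that (b) holds if, for some $p\in[1,2]$ with $p(\tau+\frac12)>1$,
$$
\Big(\sum_{A\in\mathcal D_k}e(A)^p\Big)^{1/p}\lesssim2^{-k(\tau+1/2-1/p)}\qquad(k\ge0). \tag{2.7}
$$
Indeed, $\log(1+x^2)\le\frac2p\log(1+x^p)$ for $x\ge0$. Jensen's inequality at each level then gives
$$
\sum_{A\in\mathcal D}\log(1+ne(A)^2)\lesssim\sum_k2^k\log\big(1+C(N2^{-k})^{p(\tau+1/2)}\big)\lesssim N.
$$

(i) Take $\tau=\beta/d$ and cut the coordinates cyclically. The sides of $A\in\mathcal D_k$ are of order $h=2^{-k/d}$. On $A$, the function $\varphi$ is within $O(h^\beta)$ of a Taylor polynomial of degree less than $\beta$, which lies in $V$. Hence $e(A)\lesssim2^{-k/2}h^\beta$, and (2.7) holds with $p=2$. Projecting the Taylor polynomial and the remainder separately gives
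$$
|w_j(A)|\lesssim h^{|j|}+h^\beta\lesssim h^{\beta+|j|-\gamma}=2^{(b_j-\tau)k},
$$
because $\gamma\ge\max(|j|,\beta)$. This is (a).

(ii) We may assume $p\le2$. Condition (a) holds because $|w(A)|\lesssim1$ and $b_j\ge\tau$.

Define a scheme in which all boxes of a level have the same sides $h_1,\dots,h_d$, and are cut along one coordinate that maximizes $h_i^{\beta_i}$. By induction, the numbers $h_i^{\beta_i}$ are within a factor $2^m$ of each other. Their geometric mean with weights $\tau/\beta_i$ is $2^{-\tau k}$. Thus $h_i^{\beta_i}\lesssim2^{-\tau k}$.

Let $\varphi_k$ equal $\varphi_A$ on each $A\in\mathcal D_k$. Then $\varphi_k=P_1\cdots P_d\varphi$, where $P_i$ is the piecewise polynomial projection in coordinate $i$. Each $P_i$ is bounded on $L^p$ by a constant depending on $m$. We use the averaged form of Whitney's inequality [11, Chapter 6]. It states that the $p$th power of the $L^p(I)$ distance from a function $g$ to the polynomials of degree less than $m$ is at most $C|I|^{-1}\int_0^{|I|}\|\Delta_t^mg\|_{L^p(I)}^p\,dt$, with differences taken inside the interval $I$. Summing over intervals and integrating over the other coordinates, we get
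$$
\|\varphi-\varphi_k\|_p\lesssim\sum_i\|\varphi-P_i\varphi\|_p\lesssim\sum_ih_i^{\beta_i}\lesssim2^{-\tau k}.
$$
Also $\varphi_l\to\varphi$ in $L^2$, and $\varphi_{l+1}-\varphi_l$ belongs to $V$ on each box of $\mathcal D_{l+1}$. By equivalence of norms on $V$, and since $p\le2$, each $A\in\mathcal D_k$ satisfies
$$
e(A)\le\sum_{l\ge k}\|\varphi_{l+1}-\varphi_l\|_{L^2(A)}\lesssim\sum_{l\ge k}2^{l(1/p-1/2)}\|\varphi_{l+1}-\varphi_l\|_{L^p(A)} .
$$
Minkowski's inequality and $\tau>1/p-1/2$ now yield (2.7). ∎

**Corollary 1 (Exact computation).** *Modify either prior so that every child of an active box stops if its level is $\lceil2\log_2n\rceil$. Theorem 3 remains true. Given the prior parameters, and for fixed $d$ and $\gamma$ or $m$, the recursion (2.1) computes the posterior exactly in $n^{O(1)}$ arithmetic operations.*

**Proof.** The modification preserves (2.4), and hence Lemma 1. The skeleton in Lemma 2 has depth at most $\log_2n+O(1)$, so its probability is unchanged for large $n$. The whole tree now has depth $O(\log n)$. By Theorem 1 it involves $n^{O(1)}$ boxes and states. ∎

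### 2.4. The number of states required.

We now consider arbitrary APTs and prove that the growth exponent of $\Pi^\gamma$ cannot be reduced. Three lemmas prepare the result. The first passes from Hellinger distance to Kullback–Leibler divergence. The second shows that fast contraction forces a large marginal likelihood. The third shows that few states force a small one.

**Lemma 3.** *If the APT is regular, $f$ is bounded and $0<r'<r\le1/2$, then*
$$
E\,\Pi_n\big(H(f,q)\le n^{-r},\ K(f,q)>n^{-2r'}\big)\to0 .
$$

**Proof.** Draw the data, then the process from the posterior, and then an independent point $X\sim f$. Let $k^*$ be the first level $k$ at which no box of $\mathcal A^k$ contains both $X$ and an observation. Then
$$
P(k^*>k)\le n\|f\|_\infty(k+1)^d2^{-k}.
$$
Given that a box without observations arises in a particular state, the posterior continues below it as the prior does. By (R2), $E\,L(X)^p\lesssim E(k^*+1)^p\lesssim(\log n)^p$ for every $p\ge1$.

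Condition on the data, on $X$, and on all cuts and states. For $l<L(X)$, let $Y_l$ be the fraction given at level $l$ to the half containing $X$. It is either constant or $\mathrm{Beta}(u,v)$ with $u,v\ge a$. By (R1) and the updating rule, its mean $\bar Y_l$ is at least $(e^{(l+1)/a}+n/a)^{-1}$. Since $\Gamma(x)/\Gamma(x-a/2)\asymp x^{a/2}$ for $x\ge a$, we have $E(Y_l/\bar Y_l)^{-a/2}\lesssim1$. The conditional $L^p$ norm of $\log(1/Y_l)$ is therefore $\lesssim l+\log n$.

As $q(X)=\prod_{l<L(X)}2Y_l$, Minkowski's inequality gives
$$
E\Big[\Big(\log_+\frac fq(X)\Big)^p\Big]\lesssim1+E\big[L(X)^p(L(X)+\log n)^p\big]\lesssim(\log n)^{2p}.
$$

Put $\Lambda=n^{r-r'}$. For $0\le t\le e^\Lambda$ we have $t\log t-t+1\le C\Lambda(\sqrt t-1)^2$, with $C$ universal. Hence
$$
K(f,q)\le C\Lambda H(f,q)^2+\int f\log\frac fq\;\mathbf 1\Big\{\log\frac fq>\Lambda\Big\}.
$$
When $H(f,q)\le n^{-r}$, the first term is $o(n^{-2r'})$. The second has expectation $\lesssim\Lambda^{1-p}(\log n)^{2p}$, which is $o(1/n)$ for large $p$. Markov's inequality finishes the proof. ∎

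**Lemma 4.** *Let $0<r<1/2$ and $U_n=\{q:K(f,q)\le n^{-2r}\}$. Suppose that $\liminf_nE\,\Pi_n(U_n)>0$. Then there is $c>0$ such that for every $\epsilon>0$,*
$$
\liminf_nP\big(\Pi_n(U_n)\ge c,\ D_n\ge\exp(-n^{1-2r+\epsilon})\big)>0 .
$$

**Proof.** For some $c>0$, the event $G_n=\{\Pi_n(U_n)\ge c\}$ has probability at least $c$ for all large $n$. In particular $\Pi(U_n)>0$ for every $n$. Fix an integer $M>1/\epsilon$ and put $n_i=\lfloor n^{i/M}\rfloor$ for $1\le i\le M$. Set $n_0=0$, $D_0=1$, $\Pi_0=\Pi$ and $U_0=U_1$.

For $0\le i<M$, Jensen's inequality gives
$$
\log\frac{D_{n_{i+1}}}{D_{n_i}}\ge\log\Pi_{n_i}(U_{n_i})-W_i,\qquad W_i=\int\sum_{n_i<l\le n_{i+1}}\log\frac fq(X_l)\,d\Pi_{n_i}(q\mid U_{n_i}).
$$
For fixed $q$, the negative part of the inner sum has expectation at most one, since the sum is a log likelihood ratio. Conditioning on the first $n_i$ observations, we get $E(W_0)_+\le n_1+1$ and, for $i\ge1$,
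$$
E(W_i)_+\le n_{i+1}n_i^{-2r}+1\lesssim n^{1-2r+1/M}.
$$
Thus $\sum_iW_i\le\frac12n^{1-2r+\epsilon}$ with probability tending to one. It remains to show that $G_{n_1}\cap\dots\cap G_{n_M}$ has probability bounded away from zero.

We use a standard projection bound for symmetric statistics (compare [12]). Take $\lfloor n/l\rfloor$ disjoint blocks of $l$ observations among the first $n$. The conditional expectations of $\mathbf 1_{G_n}-P(G_n)$ given these blocks are projections on mutually orthogonal subspaces. They have equal norms, because $G_n$ is symmetric in the observations. Bessel's inequality gives
$$
\operatorname{Var}P(G_n\mid X_1,\dots,X_l)\le1/\lfloor n/l\rfloor .
$$
Since $n_{i+1}/n_i\to\infty$, induction on $i$ yields $P(\bigcap_iG_{n_i})=\prod_iP(G_{n_i})+o(1)\ge c^M+o(1)$. ∎

Fix $\gamma\ge1$ and any density $f_*$ with bounded logarithm. Let $J_\gamma=\{j:1\le|j|\le\lfloor\gamma\rfloor\}$, and consider the exponential family
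$$
f_\theta(x)\propto f_*(x)\exp\Big(\sum_{j\in J_\gamma}\theta_jx^j\Big),\qquad\theta\in\mathbb R^{J_\gamma}. \tag{2.8}
$$
In the remaining proofs we continue to halve stopped boxes, along the first coordinate, with split $1/2$ and state $\infty$. This leaves $Q$ unchanged. At level $k$ the process then determines a partition $\pi$ of $\Omega$ into $2^k$ boxes. At most $d^{2^k}$ such partitions are possible.

**Lemma 5.** *Suppose the APT has growth exponent at most $\kappa(\gamma)$. Let $\gamma<\gamma'<\lfloor\gamma\rfloor+1$, $\nu_k=\lceil2^{2\gamma'k/d}\rceil$ and $n_k=k2^k\nu_k$. For Lebesgue almost every $\theta$, if $f=f_\theta$, then $P(D_{n_k}\ge\exp(-2^k))\to0$.*

**Proof.** It suffices to treat $\theta$ in a bounded cube $\Theta$. The densities $f_\theta$ are then uniformly bounded above and away from zero. Write $\nu=\nu_k$ and $n=n_k$.

*One box.* Let $A\in\mathcal A^k$. For $x\in A^l$ define
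$$
G_A(x)=\sum_tE_\Pi\Big[\prod_{i\le l}q(x_i\mid A)\,\Big|\,A\text{ arises in state }t\Big],
$$
where the sum runs over the states in which $A$ can arise. Its integral is at most $T_k+1$. Put
$$
\chi_A(\theta,l)=\int_{A^l}\Big(G_A(x)\prod_{i\le l}f_\theta(x_i\mid A)\Big)^{1/2}dx .
$$
The Cauchy–Schwarz inequality in the last variable shows that $\chi_A(\theta,l)$ is nonincreasing in $l$. The same inequality in all variables gives
$$
\Big(\int_\Theta\chi_A(\theta,\nu)\,d\theta\Big)^2\le(T_k+1)\iint_{\Theta^2}\exp\Big\{-\frac\nu2H\big(f_\theta(\cdot\mid A),f_{\theta'}(\cdot\mid A)\big)^2\Big\}\,d\theta\,d\theta'. \tag{2.9}
$$

Let $A$ have lower corner $x_A$ and sides $h_i=2^{-k_i}$, and write $h^j=\prod_ih_i^{j_i}$. Expand
$$
\sum_{j\in J_\gamma}(\theta_j-\theta'_j)x^j=\text{const}+\sum_{j\in J_\gamma}u_j(x-x_A)^j.
$$
The map from $\theta-\theta'$ to $u$ is triangular, with unit diagonal and bounded entries. Both conditional densities are comparable to the uniform density on $A$. Their squared Hellinger distance is therefore at least a constant times the mean square of their log ratio. By equivalence of norms on polynomials, it is at least $c\sum_j(u_jh^j)^2$. Changing variables to $u$, we bound the double integral in (2.9) by
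$$
C\prod_{j\in J_\gamma}\min\Big(1,\frac1{\sqrt\nu\,h^j}\Big)\le C2^{-S},\qquad S=\sum_{j\in J_\gamma}\Big(\frac{\gamma'k}d-\sum_ij_ik_i\Big)_+ .
$$
As a function of $(k_1,\dots,k_d)$, the sum $S$ is convex and invariant under permutations. Subject to $\sum_ik_i=k$, it is smallest at $k_i=k/d$, where it equals $k\kappa(\gamma')$. So for boxes of every shape,
$$
\int_\Theta\chi_A(\theta,\nu)\,d\theta\lesssim(T_k+1)^{1/2}2^{-k\kappa(\gamma')/2}.
$$
Put $\bar\chi_k(\theta)=2^{-k}\sum_{A\in\mathcal A^k}\chi_A(\theta,\nu_k)$. Since $\kappa(\gamma')>\kappa(\gamma)$ and $|\mathcal A^k|\le(k+1)^d2^k$, we have $\sum_k\int_\Theta\bar\chi_k<\infty$. Hence $\bar\chi_k(\theta)\to0$ for almost every $\theta$. Fix such a $\theta$.

*All boxes.* Let $\mathcal E$ be the event that every box of $\mathcal A^k$ contains at least $\nu$ observations. Each expected count is $\gtrsim k\nu$. The Chernoff bound and a union bound give $P(\mathcal E)\to1$.

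For a level-$k$ partition $\pi$, let $\mathbf A=(A_1,\dots,A_n)\in\pi^n$ list the boxes containing $x_1,\dots,x_n$, and let $x(A)$ denote the points in $A$. Put
$$
W_\pi(\mathbf A)=E_\Pi\Big[\mathbf 1\{\text{the partition is }\pi\}\prod_iQ(A_i)\Big].
$$
These numbers sum over $\mathbf A$ to at most one. Given the partition, masses and states at level $k$, the measures $Q(\cdot\mid A)$ are independent. The law of each depends only on $A$ and its state. Therefore
$$
\int\prod_iq(x_i)\,d\Pi(q)\le\sum_\pi W_\pi(\mathbf A)\prod_{A\in\pi}G_A(x(A)).
$$
Multiply by $\prod_if(x_i)$, take square roots, and integrate over $\mathcal E$. Subadditivity of the square root and monotonicity of $\chi_A$ give
$$
E\big[D_n^{1/2}\mathbf 1_{\mathcal E}\big]\le\sum_\pi\sum_{\mathbf A}\Big(W_\pi(\mathbf A)\prod_iF(A_i)\Big)^{1/2}\prod_{A\in\pi}\chi_A(\theta,\nu)\le\sum_\pi\prod_{A\in\pi}\chi_A(\theta,\nu).
$$
By the inequality of arithmetic and geometric means, the right side is at most $(d\bar\chi_k(\theta))^{2^k}$. For large $k$ this is at most $\exp(-2^k)$. Hence $P(D_n\ge\exp(-2^k))\le P(\mathcal E^c)+\exp(-2^{k-1})\to0$. ∎

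**Theorem 4 (Lower bound).** *Let $\gamma\geq1$, and let $\Pi$ be any APT with growth exponent at most $\kappa(\gamma)$. For almost every $\theta$ in (2.8), if $f=f_\theta$ and $r>\gamma/(2\gamma+d)$, then*
$$
\liminf_nE\,\Pi_n\big(K(f,q)\le n^{-2r}\big)=0. \tag{2.10}
$$
*If $\Pi$ is regular, then also*
$$
\liminf_nE\,\Pi_n\big(H(f,q)\le n^{-r}\big)=0. \tag{2.11}
$$

**Proof.** Discard the null sets of Lemma 5 for all rational $\gamma'\in(\gamma,\lfloor\gamma\rfloor+1)$. We may assume $r<1/2$. Choose such a $\gamma'$ and $\epsilon>0$ with $1-2r+\epsilon<d/(2\gamma'+d)$. Since $2^k=n_k^{d/(2\gamma'+d)+o(1)}$, Lemma 5 gives
$$
P\big(D_{n_k}\ge\exp(-n_k^{1-2r+\epsilon})\big)\to0 .
$$
By Lemma 4, (2.10) must hold. To obtain (2.11), apply (2.10) with some $r'\in(\gamma/(2\gamma+d),r)$ and use Lemma 3. ∎

The upper and lower bounds combine into the main result.

**Theorem 5 (Optimal rate for a given growth of the state space).** *Let $\gamma\ge1$, $\beta>0$, $B>0$ and*
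$$
r^*=\frac{\beta\wedge\gamma}{2(\beta\wedge\gamma)+d}.
$$
*The prior $\Pi^\gamma$ is a regular APT with $T_k\le C(k+1)^22^{\kappa(\gamma)k}$, and its posterior contracts at rate $n^{-r^*}$ over $\mathcal H(\beta,B)$. No regular APT with growth exponent at most $\kappa(\gamma)$ contracts over this class at a rate $n^{-r}$ with $r>r^*$.*

**Proof.** The claims about $\Pi^\gamma$ follow from Theorems 1 and 3, because $\mathcal H(\beta,B)\subset\mathcal H(\gamma,B')$ for some $B'$ when $\beta>\gamma$.

If $\beta\le\gamma$, a faster posterior would yield an estimator faster than the minimax rate; see [15, Theorem 2.5]. If $\beta>\gamma$, take $f_*=1$. Then $\mathcal H(\beta,B)$ contains $f_\theta$ for all small $\theta$. Apply (2.11) with an exponent strictly between $r^*$ and $r$. ∎

The default specification in [19] has two features besides a fixed number of states. Its splits are centered, which here means that each has mean $1/2$ in every state. Its stopping probabilities are bounded away from zero. Either feature limits the rate, however many states are used.

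**Theorem 6 (Centering and stopping).** *Suppose that an APT has centered splits, or that $\rho_{s,\infty}(A)\ge\delta>0$ for all $s$ and all boxes of sufficiently high level. Let $\log f$ be continuously differentiable on $[0,1]^d$, with positive partial derivatives. Then (2.10) holds for every $r>1/(d+2)$. If the APT is regular, so does (2.11).*

**Proof.** Let $k$ be large. Condition on the level-$k$ partition $\pi$ and on all states and splits at earlier levels. The measures $Q(\cdot\mid A)$, $A\in\pi$, are then independent. Let $A^-$ be the lower half of $A$ along a longest side. That side has length at least $2^{-k/d}$, so $F(A^-\mid A)\le\frac12-c2^{-k/d}$.

The event $Q(A^-\mid A)\ge\frac12$ has conditional probability bounded away from zero. Under the stopping condition this is immediate. Under centering, condition further on all cuts and states in $A$. Then
$$
Q(A^-\mid A)-\tfrac12=\sum_{A'}Q(A'\mid A)\big(Y(A')-\tfrac12\big),
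$$
where $A'$ runs over the maximal boxes in $A$ that are cut along the chosen coordinate. Replacing each of these $Y(A')$ by $1-Y(A')$ preserves the joint law and changes the sign of the sum. So the probability is at least $1/2$.

By Hoeffding's inequality, a fixed positive fraction of the boxes of $\pi$ satisfy $Q(A^-\mid A)\ge\frac12$, except with prior probability $\exp(-c2^k)$. When they do,
$$
K(f,q)\ge2\sum_{A\in\pi}F(A)\big(F(A^-\mid A)-Q(A^-\mid A)\big)^2\gtrsim2^{-2k/d}.
$$
Taking $2^k$ of the order of a small multiple of $n^{rd}$ gives $\Pi(U_n)\le\exp(-c'n^{rd})$, with $U_n$ as in Lemma 4.

We may assume $r<1/2$. Choose $\epsilon>0$ with $1-2r+\epsilon<rd$. Since $E[D_n\Pi_n(U_n)]\le\Pi(U_n)$, Markov's inequality shows that the probability in Lemma 4 tends to zero for every $c>0$. Hence (2.10) holds. As before, (2.11) follows from Lemma 3. ∎

## 3. Examples.

We give two analytic illustrations. The first evaluates the growth exponent, and the second concerns spatial inhomogeneity.

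**Example 2.** For $1\le\gamma\le2$, formula (1.1) gives $\kappa(\gamma)=\gamma-1$ in every dimension. So if $0\le\kappa\le1$ and $\beta\ge1+\kappa$, the best rate exponent over $\mathcal H(\beta,B)$ for regular APTs of growth exponent at most $\kappa$ is
$$
\frac{1+\kappa}{2+2\kappa+d}.
$$
Any subexponential number of states leaves the exponent at $1/(d+2)$. Using two derivatives takes about as many states per level as there are boxes in a partition of that level. Table 1 gives further values.

| | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ | $\gamma=4$ |
|---|---|---|---|---|
| $d=1$ | 0 | 1 | 3 | 6 |
| $d=2$ | 0 | 1 | 7/2 | 8 |
| $d=3$ | 0 | 1 | 4 | 31/3 |

*Table 1. The smallest growth exponent with which a regular APT attains the minimax rate for Hölder smoothness $\gamma$.*

**Example 3.** Let $d=1$. Suppose that $\log f$ has $m$ bounded derivatives on each of finitely many intervals covering $\Omega$, with possible jumps at unknown locations between them. The mixture in Example 1 of [19] has this form for every $m$.

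Use the prior $\widetilde\Pi^m$. An interval $A$ of level $k$ without a break point has $e(A)\lesssim2^{-k(m+1/2)}$. The other intervals, of which there are boundedly many per level, have $e(A)\lesssim2^{-k/2}$. Hence
$$
\sum_A\log(1+ne(A)^2)\lesssim n^{1/(2m+1)}+(\log n)^2 .
$$
Condition (a) of Lemma 2 holds with $\tau=m$, since $b_j=m$. By Lemmas 1 and 2 the posterior contracts at rate $n^{-m/(2m+1)}$, the same rate as without jumps.

## 4. Concluding remarks.

Conjugacy of the APT is compatible with minimax adaptation up to any prescribed smoothness, and (1.1) gives the growth of the state space that this requires for Hölder classes.

The results have limits. They concern the unit cube with midpoint cuts, and the rates assume a bounded log-density. The lower bounds hold along a subsequence of sample sizes. Their proof uses a single prior at several sample sizes, so it does not cover priors that change with $n$. Finally, the polynomial in Corollary 1 has high degree when $d$ or the smoothness is large. Sequential Monte Carlo methods such as those of [2, 21] may be useful in that setting, but we have not studied their accuracy.
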